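# Periodic event-triggered tracking of an unknown harmonic leader: logarithmically many incommensurate clocks are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study periodic event-triggered (PET) cooperative output regulation when no agent knows the leader's model. The leader's signal is a sum of at most $n$ sinusoids, with no known bound on frequencies or amplitudes, and some agents sample it periodically. The followers are known linear systems that are stabilizable, detectable at their own sampling periods, and right invertible on the imaginary axis. They share a time base and have continuous actuation. If the sampling rates are rationally independent, regulation is achievable as soon as every follower is reachable from $\lfloor\log_2 n\rfloor+3$ agents that sample the leader, however long the periods are. In the tracking case, fewer agents never suffice. The proposed law uses no graph information and has a noise gain independent of the leader. Without noise, it needs only finitely many transmissions between agents. In the tracking case with small positive noise, we also find the optimal settling time for almost all periods. For a follower reachable from $k$ such agents, and frequencies and amplitudes up to $\Omega$, it is $\Omega^{\alpha+o(1)}$ for a rational $\alpha$ depending only on $n$ and $k$. If $4n=2^J$, $k>J$ and $J$ divides $k$, then $\alpha=J/(k-J)$.

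## 1. Introduction

In cooperative output regulation, a group of followers must track or reject a signal that only some of them observe. Distributed observers pass the leader's state and system matrix through the network (Cai, Lewis, Hu, & Huang, 2017). PET implementations test their triggering conditions only at sampling instants, which suits digital hardware and excludes Zeno behavior.

Zheng, Shi, Agarwal, and Lim (2020) showed that a PET distributed observer can have an arbitrarily long sampling period, chosen without reference to the leader. Their agents sample synchronously, and the informed agents are given the leader's matrix exactly. They leave a fully distributed design with asynchronous sampling as future work. Zheng, Shi, and Zhang (2022) allow different, sufficiently small periods, but still give the matrix to some agents. Wang, Shu, and Chen (2021) study non-pathological periods for distributed observers. Unknown exosystems are treated by Qian and Liu (2024) with continuous monitoring, and by Li and Weiss (2026) with a known frequency interval.

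This paper asks whether the periods can still be chosen independently of the leader when *nobody* is given its matrix. There are three obstacles. First, periodic sampling aliases frequencies, and no Nyquist condition can be imposed on unbounded frequencies. Second, aliased components may cancel, and distinct frequencies may be arbitrarily close. Third, with noise, approximate aliasing must also be controlled.

Sampling at several rates is a classical remedy for aliasing. The Chinese remainder approach determines bounded frequencies from sets of residues (Xia, 1999; Wang, Li, Xia, & Wang, 2015; Xiao, Zhang, & Xiao, 2021). Three channels suffice for generic signals (Huang, Zhang, Sun, Yu, & Chen, 2016); see also Cuyt and Lee (2017). Here the guarantee must hold for every leader, including those with cancellations and clustered frequencies. The product signals that give our simplest obstruction are the switching components of discrete tomography (Hajdu & Tijdeman, 2001), and their size $2^k$ is classical.

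Under the assumptions of Section 2, the contributions are as follows.

- For rationally independent rates, we give a fully distributed PET law that regulates every follower reachable from $k$ informed agents with $2^k>4n$. In the tracking case this condition is necessary for every causal law.
- We prove a sampling inequality whose constant depends only on $n$ and $k$. It gives a noise gain independent of the leader's frequencies and their separation.
- In the tracking case with small positive noise, we determine the optimal settling exponent for all such $n,k$ and almost all periods. The proposed law attains it without knowing $\Omega$.

Section 2 states the problem and the tools. Section 3 contains the main results, Section 4 gives examples, and Section 5 concludes. The longer proofs are in the appendices.

*Notations.* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced norm, and $\mathrm i=\sqrt{-1}$. The symbol $\mathrm{col}$ stacks its arguments. Constants called $C$ may change from line to line. "Almost all" refers to Lebesgue measure.

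## 2. Problem formulation and preliminaries

### 2.1. Problem formulation

The leader is
$$\dot v=Sv,\qquad w=C_0v\in\mathbb R^{n_w},\tag{1}$$
where $S$ has order at most $2n$ and semisimple imaginary eigenvalues. Only $n$ and $n_w$ are known. Equivalently,
$$w(t)=\sum_{h=1}^n\big(a_h\cos\omega_ht+a_h'\sin\omega_ht\big),\qquad\omega_h\ge0.\tag{2}$$
For $\Omega\ge1$, let $\mathcal M(\Omega)$ be the set of signals (2) with all $\omega_h\le\Omega$ and $\sum_h(|a_h|+|a_h'|)\le\Omega$. Its parameter set is compact.

The $N$ followers are
$$\dot x_i=A_ix_i+B_iu_i+E_iw,\quad e_i=C_ix_i+D_iu_i+F_iw,\quad y_{mi}=C_{mi}x_i+D_{mi}u_i+F_{mi}w.\tag{3}$$
Each knows its own matrices. The *tracking case* is the case $E_i=0$ and $F_{mi}=0$ for all $i$.

The agents share a time base. Agent $i$ measures and communicates only at the instants $\Lambda_i=\{0,T_i,2T_i,\dots\}$, where it samples $y_{mi}$. An *informed* agent $l$ also receives a sample $z_l$ of $w$. Each sample has an error of norm at most a known $\eta\ge0$. The inputs $u_i$ may vary continuously.

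Real-valued messages travel along a fixed directed graph, with delays bounded by an unknown constant. The *ancestors* of $i$ are $i$ itself and the agents with a directed path to $i$. Let $k_i$ be the number of informed ancestors of $i$. A *causal distributed law* is any deterministic rule that computes each $u_i(t)$ from the samples taken up to time $t$ by the ancestors of $i$.

**Problem 1.** Find a causal distributed law such that, for every leader, initial state and admissible noise:

1. all $x_i$ and $u_i$ are bounded;
2. $\limsup_{t\to\infty}|e_i(t)|\le\gamma\eta$ for all $i$, with $\gamma$ independent of the leader and of $\eta$.

Given a tolerance $\varepsilon>0$, the *settling time* $\Theta_i(\Omega)$ is the infimum of the times after which $|e_i|\le\varepsilon$ for all $w\in\mathcal M(\Omega)$, all admissible noise, and all initial follower states of norm at most one.

### 2.2. Preliminaries

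*1) Followers*

**Assumption 1.** For each $i$, the pair $(A_i,B_i)$ is stabilizable, the pair $(C_{mi},e^{A_iT_i})$ is detectable, and
$$P_i(s)=\begin{bmatrix}sI-A_i&-B_i\\ C_i&D_i\end{bmatrix}$$
has full row rank for every imaginary $s$.

The rank condition is the usual non-resonance condition, imposed at every frequency the leader may have. If $(C_{mi},A_i)$ is detectable, the second condition excludes only a discrete set of periods.

*2) Alias patterns*

**Definition 1.** An *$(n,k)$-pattern* consists of a finite-dimensional $\mathbb Q$-vector space $V$, subspaces $Z_1,\dots,Z_k$, and a nonzero function $c:V\to\mathbb R$ such that:

1. $c$ is even or odd, and is supported in a set $\{\pm p_1,\dots,\pm p_{2n}\}$;
2. for each $l$, the values of $c$ sum to zero on every coset of $Z_l$.

Its *index* is
$$\max_{0\ne Z\subseteq V}\ \frac{1}{\dim Z}\sum_{l=1}^k\dim(Z\cap Z_l),$$
where $Z$ ranges over subspaces. Let $\kappa_{n,k}$ be the least index of an $(n,k)$-pattern. When $\kappa_{n,k}>1$, put
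$$\alpha_{n,k}=\frac1{\kappa_{n,k}-1}.\tag{4}$$

Informally, $c$ is the spectrum of the difference of two leaders, and $Z_l$ contains the frequency shifts that clock $l$ cannot see. Replacing $V$ by the span of the support does not increase the index. We may therefore assume $\dim V\le2n$, so the least index exists and is rational.

**Lemma 1.** *Let $J=\lfloor\log_2 4n\rfloor$. Then*
$$\frac{k}{\log_2 4n}\le\kappa_{n,k}\le\Big\lceil\frac kJ\Big\rceil,\qquad\kappa_{1,k}=\Big\lceil\frac k2\Big\rceil.$$
*In particular, $\kappa_{n,k}>1$ if $2^k>4n$.*

*Proof.* See Appendix A. ∎

*3) Useful inequalities*

**Lemma 2.** *If $f$ is a vector-valued sum of $2n$ sinusoids and $h>0$, then*
$$|f(t)|\le(2^{4n}-1)\max_{1\le r\le4n}|f(t-rh)|.$$

*Proof.* Let $\sigma$ denote delay by $h$. The product of the $4n$ operators $1-e^{\pm\mathrm i\omega h}\sigma$, over the frequencies $\omega$ of $f$, annihilates $f$. Its constant term is $1$, and the moduli of its coefficients sum to at most $2^{4n}$. ∎

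**Lemma 3.** *Let $M_l:\mathbb Q^{d_l}\to\mathbb Q^d$, $l=1,\dots,k$, be linear maps and let $\lambda\ge1$. Suppose that*
$$\sum_l\dim W_l\le\lambda\dim\sum_lM_lW_l$$
*for all subspaces $W_l\subseteq\mathbb Q^{d_l}$. Then, for almost all $\xi\in(0,\infty)^k$ and every $\beta>\lambda-1$, there is $c_\beta>0$ such that*
$$\Big|\sum_l\xi_lM_ly_l\Big|\ge c_\beta|y|^{-\beta}$$
*for all nonzero integer vectors $y=\mathrm{col}(y_1,\dots,y_k)$.*

*Proof.* See Appendix A. ∎

The main technical result is the following sampling inequality.

**Proposition 1.** *Let $2^k>4n$. There is a constant $C$, depending only on $n$ and $k$, with the following property. Suppose that $1/T_1,\dots,1/T_k$ are linearly independent over $\mathbb Q$, and let $\Lambda=\bigcup_l\Lambda_l$. For each $\Omega\ge1$ there is $t_*(\Omega)<\infty$ such that*
$$\max_{[0,t]}|f|\le C\max_{\Lambda\cap[0,t]}|f|\qquad\text{for all }t\ge t_*(\Omega)\tag{5}$$
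*and every real sum $f$ of $2n$ sinusoids with frequencies at most $\Omega$. For almost all periods, $t_*(\Omega)=O(\Omega^\alpha)$ for every $\alpha>\alpha_{n,k}$.*

*Proof.* See Appendix B. ∎

## 3. Main results

### 3.1. PET distributed observer

The observer has three parts. Ties in the minimizations below are broken by any fixed rule.

*Triggering.* Informed agent $l$ keeps a local model $m_l$ of the form (2). An event occurs at $t=0$, and at each later $t\in\Lambda_l$ at which
$$|z_l(t)-m_l(t)|>\delta:=2^{4n+1}\eta.\tag{6}$$
At an event, the agent chooses a new $m_l\in\mathcal M(\Omega')$, with $\Omega'$ least, that fits all its samples so far within $\eta$. It then broadcasts the *record* consisting of $l$, $T_l$, the current time and the parameters of $m_l$. This model will usually be an alias of $w$.

*Forwarding.* Each agent stores the newest record it has from each source, including itself. It forwards a record once, at the sampling instant at which it stores it.

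*Fusion.* At the instants $\tau_q=2^qT_i$, $q\ge0$, follower $i$ chooses $w_q\in\mathcal M(\Omega')$, with $\Omega'\le e^{\sqrt{\tau_q}}$ least, such that
$$|w_q-m_l|\le\delta+\eta\quad\text{on }\Lambda_l\cap[0,\tau_q/2]\tag{7}$$
for every stored record. If there is no such model, it sets $w_q=0$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The estimate is
$$\hat w_i=\sum_{q\ge0}\chi_qw_q,\qquad\chi_q(t)=\chi(t/\tau_{q+1})-\chi(t/\tau_{q+2}).\tag{8}$$
The weight $\chi_q\ge0$ is supported in $[2\tau_q,8\tau_q]$, so (8) is causal. The weights sum to one for $t\ge4T_i$.

**Theorem 1.** *Suppose that follower $i$ has $k$ informed ancestors, that $2^k>4n$, and that their rates $1/T_l$ are linearly independent over $\mathbb Q$. Then:*

1. *Each informed agent has at most $1+4n\log_2P$ events in its first $P$ sampling instants. If $\eta=0$, it has at most $4n$ events in total.*
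2. *There is $t_0(\Omega)<\infty$ such that $|\hat w_i(t)-w(t)|\le C\eta$ for all $w\in\mathcal M(\Omega)$ and $t\ge t_0(\Omega)$. The constant $C$ depends only on $n$ and $k$.*
3. *For almost all periods of these ancestors, $t_0(\Omega)=O(\Omega^\alpha)$ for every $\alpha>\alpha_{n,k}$.*

*Proof.* See Appendix C. ∎

**Remark 1.** The observer uses no information about the graph, the delays or $\Omega$. The periods may be arbitrarily long. For example, $1/T_l$ can be any positive rational multiple of the square root of the $l$th prime. Without noise, the estimate is exact after a finite time and the network falls silent.

### 3.2. PET control law

Drop the index $i$. By Assumption 1,
$$R(s)=P(-s)^{\mathrm T}\big(P(s)P(-s)^{\mathrm T}\big)^{-1}$$
is a rational right inverse of $P(s)$ with no imaginary poles. Thus $R(d/dt)$ is a differential operator plus convolution with a two-sided, exponentially decaying kernel.

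At time $\tau_q$ the whole function $\chi_qw_q$ is known, so the follower can compute
$$\mathrm{col}(\xi_q,\upsilon_q)=R(d/dt)\,\mathrm{col}(E,-F)\,\chi_qw_q.\tag{9}$$
This is stable inversion in the sense of Devasia, Chen, and Paden (1996). Put
$$x_r(t)=\sum_{\tau_q\le t}\xi_q(t),\qquad u_r(t)=\sum_{\tau_q\le t}\upsilon_q(t).$$

Choose $K$ and $L$ such that $A+BK$ is Hurwitz and $(I-LC_m)e^{AT}$ is Schur. The control law is
$$u=u_r+K(\hat x-x_r),\qquad\dot{\hat x}=A\hat x+Bu+E\hat w,\qquad\hat x(0)=0.\tag{10}$$
At each sampling instant, before any update, the sensor subtracts $C_m\hat x+D_mu+F_m\hat w$ from its sample. It transmits the residual $\psi$ only if $|\psi|>\eta+e^{-t}$, and then
$$\hat x^+=\hat x+L\psi.\tag{11}$$
The sensor can form $\psi$ by running a copy of (10)–(11), for which it needs only the models $w_q$.

**Theorem 2.** *Under Assumption 1 and the hypotheses of Theorem 1, the signals $x_i$ and $u_i$ are bounded. For all $w\in\mathcal M(\Omega)$,*
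$$|e_i(t)|\le\gamma\eta+\gamma(1+|x_i(0)|)e^{-\lambda t}\qquad\text{for }t\ge2t_0(\Omega).\tag{12}$$
*The constants $\gamma,\lambda>0$ depend only on $n$, $k$, $T_i$ and the matrices and gains of follower $i$.*

*Proof.* See Appendix D. ∎

### 3.3. Necessity and the optimal settling time

**Theorem 3.** *Consider the tracking case with all $F_i\ne0$.*

1. *Suppose that the informed ancestors of some follower use only $k$ distinct periods, with $2^k\le4n$. Then no causal distributed law solves Problem 1, even for $\eta=0$.*
2. *Suppose that Assumption 1 holds and the rates of the informed agents are linearly independent over $\mathbb Q$. Then Problem 1 is solvable if and only if*
$$k_i\ge\lfloor\log_2n\rfloor+3\qquad\text{for every }i.$$

*Proof.* See Appendix E. ∎

In particular, synchronous sampling fails in this case however many agents are informed and however short the period is.

**Theorem 4.** *Consider the tracking case with $F_i\neq0$, $\eta>0$, and $k=k_i$ satisfying $2^k>4n$. For almost all periods of the informed ancestors of $i$, the following hold.*

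1. *If $\varepsilon\le\|F_i\|/(6\sqrt n)$, every causal distributed law, even one that knows $\Omega$, satisfies*
$$\liminf_{\Omega\to\infty}\frac{\log\Theta_i(\Omega)}{\log\Omega}\ge\alpha_{n,k}.$$
2. *If also Assumption 1 holds and $\varepsilon>\gamma\eta$, the law (6)–(11) satisfies*
$$\Theta_i(\Omega)=\Omega^{\alpha_{n,k}+o(1)}.$$

*Moreover, let $J=\lfloor\log_24n\rfloor$ and $\varepsilon<\|F_i\|(3J)^{-J}/2$. For every choice of periods and every causal distributed law, $\Theta_i(\Omega)$ is at least a positive constant times $\Omega^{1/(\lceil k/J\rceil-1)}$ for large $\Omega$.*

*Proof.* See Appendix E. ∎

**Remark 2.** By Lemma 1, $\alpha_{1,k}=1/(\lceil k/2\rceil-1)$. Likewise, $\alpha_{n,k}=J/(k-J)$ if $4n=2^J$ and $J$ divides $k$. In these cases the last part of Theorem 4 shows that, for small tolerances, no special choice of periods improves the exponent. For general $n$ and $k$, the exponent is given by Definition 1, and we have no closed form.

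**Remark 3.** Logarithmically many clocks are needed even if the informed agents are known to sample the full state $w=v\in\mathbb R^{2n}$ and $S$ is skew-symmetric. Suppose that $2^k\le2n$, and take a unit vector $d$ with $F_id\neq0$. Some such leader has $d^{\mathrm T}v=\prod_{l=1}^k\sin(\pi t/T_l)$. The reflected signal $(I-2dd^{\mathrm T})v$ is another such leader with the same samples. So in the tracking case, full state measurement saves at most one clock.

## 4. Examples

Take the followers simulated by Zheng et al. (2020),
$$\dot x_i=\begin{bmatrix}0&1\\0&\delta_i\end{bmatrix}x_i+\begin{bmatrix}0\\1\end{bmatrix}u_i,\qquad y_{mi}=[1\ \ 0]x_i,\qquad e_i=y_{mi}-w,$$
with real $\delta_i$. Assumption 1 holds for every period. Let $w$ be one sinusoid of unknown frequency.

Two informed ancestors are never enough, since the signals $\cos\big((\pi/T_1\pm\pi/T_2)t\big)$ agree on $\Lambda_1\cup\Lambda_2$. Three informed ancestors with periods $T$, $T/\sqrt2$ and $T/\sqrt3$ are enough for every $T>0$. Without noise, each of them has at most four events.

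The table lists some exact values from Theorems 3 and 4.

| Sinusoids $n$ | Least number of informed ancestors | Settling exponents |
|---|---|---|
| 1 | 3 | $\alpha_{1,3}=\alpha_{1,4}=1$, $\ \alpha_{1,5}=\alpha_{1,6}=1/2$ |
| 2 | 4 | $\alpha_{2,6}=1$, $\ \alpha_{2,9}=1/2$ |
| 4 | 5 | $\alpha_{4,8}=1$, $\ \alpha_{4,12}=1/2$ |
| 1024 | 13 | $\alpha_{1024,24}=1$ |

The upper bound in Lemma 1 can be strict. The signal $\sin(at)\sin(bt)\sin((a+b)t)\sin(dt)$ has only six sinusoids. Its formal spectrum is a $(3,4)$-pattern in $\mathbb Q^3$, whose four subspaces are the lines through $(1,0,0)$, $(0,1,0)$, $(1,1,0)$ and $(0,0,1)$. Its index is $3/2$, so $\alpha_{3,4}\ge2$, whereas Lemma 1 gives only $\alpha_{3,4}\ge1$.

## 5. Conclusions

Under Assumption 1, PET regulation with leader-independent periods remains possible when the leader's model is unknown to all agents. In the tracking case, the exact price is $\lfloor\log_2n\rfloor+3$ informed ancestors per follower, with rationally independent rates being sufficient. For almost all periods, the settling time under small noise is governed by the exponent (4).

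The observer stores past samples and solves nonconvex fitting problems, and its constants have not been optimized. Efficient fitting and drifting clocks are not addressed here.

## Appendix A. Proofs of Lemmas 1 and 3

**Proof of Lemma 1.** We use the discrete Brascamp–Lieb inequality (Bennett, Carbery, Christ, & Tao, 2010) in the form of Christ, Demmel, Knight, Scanlon, and Yelick (2015, Theorem 2.5):

> Let $\pi_l$ be linear maps on a finite-dimensional vector space $V$, and let $s\in[0,1]$. If $\dim Z\le s\sum_l\dim\pi_lZ$ for all subspaces $Z$, then $|X|\le\prod_l|\pi_lX|^s$ for all finite $X\subset V$.

A similar use of it for subspace designs appears in Brakensiek, Chen, Dhar, and Zhang (2025).

Take a pattern with support $X$ and index $\kappa$, and let $\pi_l:V\to V/Z_l$ be the quotient maps. A coset of $Z_l$ that meets $X$ contains at least two points of $X$. Hence $|\pi_lX|\le|X|/2$, each $Z_l\neq0$, and $\kappa\ge1$.

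Suppose that $\kappa<k/\log_24n$. Then $k-\kappa>\kappa\ge1$. Since $\sum_l\dim\pi_lZ\ge(k-\kappa)\dim Z$, the inequality applies with $s=1/(k-\kappa)$. It gives $|X|^{k-\kappa}\le(|X|/2)^k$, and so $2^k\le(4n)^\kappa$. This is a contradiction.

For the upper bound, take $V=\mathbb Q^J$ and let $c$ be the product of the coordinates on $\{\pm1\}^J$, and zero elsewhere. Let the $Z_l$ be coordinate axes, each used at most $\lceil k/J\rceil$ times. A subspace $Z$ contains at most $\dim Z$ axes, so the index is at most $\lceil k/J\rceil$.

Finally, let $n=1$ and let $X$ span $V$. If $\dim V=1$, the index is $k$. Otherwise $X=\{\pm p_1,\pm p_2\}$ with $p_1,p_2$ independent. Each $Z_l$ contains $p_1+p_2$ or $p_1-p_2$. If it contained neither, $p_1$ would share its coset with $-p_1$ and $p_2$ with $-p_2$, forcing $Z_l=V$. So one of these two vectors lies in at least $\lceil k/2\rceil$ of the subspaces. ∎

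**Proof of Lemma 3.** We use Theorem 1.2 of Aka, Breuillard, Rosenzweig, and de Saxcé (2018):

> Let $\mathcal N$ be a connected analytic manifold of real $d\times d'$ matrices, $d<d'$, whose Zariski closure is defined over $\mathbb Q$. For almost every $X\in\mathcal N$, the infimum of the $\beta$ such that $|Xy|>|y|^{-\beta}$ for all but finitely many integer $y$ equals $\max(\dim W/r-1)$. The maximum is over subspaces $W$ and integers $r$ with $\dim XW\le r$ for all $X\in\mathcal N$, and it is attained at a rational $W$.

Discard the blocks with $d_l=0$, and replace the target by the sum of the images. Put $M(\xi)=[\xi_1M_1\ \cdots\ \xi_kM_k]$. If this matrix is square, it is invertible and the claim is clear. Otherwise let $\mathcal N=\{M(\xi):\xi\in(0,\infty)^k\}$, an open subset of a rational linear space.

Let $W$ be rational, with $\dim M(\xi)W\le r$ for all $\xi$. Multiply the $l$th block of $W$ by $s^l$ and let $s\to\infty$. A basis in block echelon form shows that the limit is a rational subspace $\bigoplus_lW_l$ of the same dimension. Rank is lower semicontinuous, so
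$$r\ge\dim\sum_lM_lW_l\ge\dim W/\lambda.$$
The exponent is therefore at most $\lambda-1$ almost everywhere. A finite exponent excludes nonzero integer vectors in the kernel, so the finitely many exceptions are absorbed into $c_\beta$. ∎

## Appendix B. Proof of Proposition 1

Put $\kappa=\kappa_{n,k}>1$, $\theta=1-1/\kappa$, $\rho_l=2\pi/T_l$ and $\bar T=\max_lT_l$. Let $I\subset\mathbb Z^{2n}$ consist of $0$, the standard basis vectors and their negatives.

*Step 1. Definition of $t_*$.* A *type* is a subset $\mathcal A\subseteq I$ together with $k$ partitions of $\mathcal A$. There are finitely many types.

For a given type, let $\partial_l$ send $x\in\mathbb Q^{2n}$ to the list of numbers $\langle x,a-b\rangle$, over all pairs $a\ne b$ in a common class of the $l$th partition. Put $\partial=\mathrm{col}(\partial_1,\dots,\partial_k)$. Fix an integer matrix $\Gamma=[\Gamma_1\ \cdots\ \Gamma_k]$ with $\ker\Gamma=\operatorname{im}\partial$.

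Call a rational subspace of the target of $\partial$ *split* if it is a direct sum of subspaces of the $k$ blocks. Fix a split subspace $W=\bigoplus_lW_l$ that maximizes
$$\theta\dim W-\dim\Gamma W\tag{B.1}$$
and has the least dimension among the maximizers.

Let $\mu(R)$ be the minimum of $1$ and of all numbers $|\sum_l\rho_l\Gamma_ly_l|$, over all types and all integer vectors $y\notin W$ with $|y|\le R$. We need two properties of $\mu$.

First, $\mu(R)>0$ for rationally independent rates. Indeed, $\sum_l\rho_l\Gamma_ly_l=0$ then forces $\Gamma_ly_l=0$ for all $l$. Maximality of (B.1) gives $\bigoplus_l\ker\Gamma_l\subseteq W$, so $y\in W$.

Second, maximality gives
$$\theta(\dim W'-\dim W)\le\dim\Gamma W'-\dim\Gamma W$$
for every split $W'\supseteq W$. Thus the maps induced by the $\Gamma_l$, from the blocks modulo $W_l$ to the target of $\Gamma$ modulo $\Gamma W$, satisfy Lemma 3 with $\lambda=1/\theta$. In suitable coordinates, an integer $y\notin W$ becomes a nonzero integer vector of norm $O(|y|)$ in the quotient. Since $1/\theta-1=\alpha_{n,k}$, for almost all periods
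$$1/\mu(R)=O(R^\alpha)\qquad\text{for every }\alpha>\alpha_{n,k}.$$

It therefore suffices to prove (5), for some $C=C(n,k)$, with
$$t_*(\Omega)=C\max\big\{\bar T,\ 1/\mu\big(C(1+\Omega\bar T)\big)\big\}.$$
Suppose that this fails for each $C=\nu=1,2,\dots$. We obtain sequences of periods, of $\Omega$, of $t$ and of $f$ with
$$t\ge\nu\bar T,\qquad\frac1t\le\frac{\mu(\nu(1+\Omega\bar T))}{\nu},\qquad\max_{\Lambda\cap[0,t]}|f|<\frac1\nu\max_{[0,t]}|f|.\tag{B.2}$$
We suppress the index $\nu$ and pass to subsequences freely.

*Step 2. Clusters of frequencies.* Let $\omega\in[0,\Omega]^{2n}$ list the frequencies of $f$, and write $\omega(a)=\langle\omega,a\rangle$. Then
$$f(\tau)=\sum_{b\in I}f_be^{\mathrm i\omega(b)\tau},\qquad f_{-b}=\overline{f_b},\qquad f_0=0.$$
We may assume that, for all $a,b\in I$ and all $l$, each of the sequences
$$t\,|\omega(a-b)|,\qquad t\,\operatorname{dist}(\omega(a-b),\rho_l\mathbb Z)\tag{B.3}$$
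is either bounded or tends to infinity.

Boundedness of the first sequence is an equivalence relation on $I$. Call its classes *clusters*. Negation permutes the clusters and fixes only the cluster of $0$. Choose a set $\mathcal A=-\mathcal A$ of representatives that contains $0$. Then
$$t\,|\omega(a-b)|\to\infty\qquad\text{for distinct }a,b\in\mathcal A.\tag{B.4}$$
Grouping the terms of $f$ by cluster gives
$$f(ts)=\sum_{a\in\mathcal A}e^{\mathrm i\omega(a)ts}g_a(s),\qquad g_{-a}=\overline{g_a},$$
where each $g_a$ is an exponential sum with bounded frequencies.

Each $g_a$ solves a monic linear differential equation with bounded constant coefficients, whose order is the size of its cluster. Scale $f$ so that the largest of all the initial data at $s=0$ has modulus one. Along a subsequence, $g_a\to g_a^\infty$ in $C^1[0,1]$. The limits are entire and not all zero. In particular, $\max_{[0,t]}|f|$ is bounded, so by (B.2) the samples of $f$ tend to zero uniformly.

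*Step 3. Zero sums.* Boundedness of the second sequence in (B.3) defines the $l$th partition of $\mathcal A$. This fixes a type.

Fix $l$. In each class $\mathcal C$ choose an element $a_{\mathcal C}$. For $a\in\mathcal C$ we have $\omega(a-a_{\mathcal C})\in\rho_l\mathbb Z+\zeta_a/t$, where we may assume that $\zeta_a$ converges. Whenever $ts\in\Lambda_l$,
$$f(ts)=\sum_{\mathcal C}e^{\mathrm i\omega(a_{\mathcal C})ts}G_{\mathcal C}(s),\qquad G_{\mathcal C}(s)=\sum_{a\in\mathcal C}e^{\mathrm i\zeta_as}g_a(s).$$

Consider $(T_l/t)\sum_{\tau\in\Lambda_l\cap[0,t]}|f(\tau)|^2$, which tends to zero. For any real $\Delta\notin\rho_l\mathbb Z$, the partial sums of $(T_l/t)\sum_re^{\mathrm i\Delta rT_l}$ have modulus at most $\pi/(t\operatorname{dist}(\Delta,\rho_l\mathbb Z))$. By summation by parts, the cross terms between different classes tend to zero. The diagonal terms are Riemann sums with mesh $T_l/t\to0$. Hence every limit $G_{\mathcal C}^\infty$ vanishes on $[0,1]$.

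Take the lowest order at which some $g_a^\infty$ has a nonzero Taylor coefficient at $0$. Let $c_0(a)$ be the coefficient of that order in $g_a^\infty$. Since $G^\infty_{\mathcal C}=0$, the values of $c_0$ sum to zero on each class of each partition. Also $c_0(-a)=\overline{c_0(a)}$. Let $c$ be the real or the imaginary part of $c_0$, chosen to be nonzero. It is even or odd and has the same zero sums.

If $c(0)\ne0$, the cluster of $0$ contains a basis vector, so $\mathcal A$ contains at most $2n-1$ nonzero pairs $\pm a$. In every case the support of $c$ has the form required in Definition 1.

*Step 4. A pattern of index less than $\kappa$.* By the definition of the partitions, there are integer vectors $y_l$ with
$$\partial_l\omega=\rho_ly_l+O(1/t),\qquad|y|=O(1+\Omega\bar T).$$
Since $\Gamma\partial=0$, we get $|\sum_l\rho_l\Gamma_ly_l|=O(1/t)$. By (B.2) and the definition of $\mu$, we have $y\in W$ for large $\nu$.

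As $W$ is split, $\partial\omega$ lies within $O(1/t)$ of the real span of $W$. Hence $\omega$ lies within $O(1/t)$ of the real span of
$$U=\{x\in\mathbb Q^{2n}:\partial x\in W\}.$$
Let $p_a\in U^*$ be the restriction of $\langle\cdot,a\rangle$ to $U$. If $p_a=p_b$, then $\omega(a-b)=O(1/t)$. By (B.4), the points $p_a$, $a\in\mathcal A$, are therefore distinct.

Transfer $c$ to these points. Let $Z_l\subseteq U^*$ be spanned by the differences $p_a-p_b$ within the classes of the $l$th partition. Each class lies in one coset of $Z_l$, so we have an $(n,k)$-pattern on $V=U^*$.

Let $0\ne Z\subseteq U^*$ have annihilator $U'\subseteq U$, and put $W'=\bigoplus_l\partial_lU'\subseteq W$. We have
$$\dim W_l\ge\dim\partial_lU=\dim Z_l,\qquad\dim\partial_lU'=\dim Z_l-\dim(Z\cap Z_l).$$
Thus
$$\sum_l\dim(Z\cap Z_l)\le b:=\dim W-\dim W'.\tag{B.5}$$
Moreover, $W\cap\ker\Gamma=\partial U$ and $W'\cap\ker\Gamma\supseteq\partial U'$. Therefore
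$$\dim\Gamma W-\dim\Gamma W'\ge b-(\dim\partial U-\dim\partial U')\ge b-\dim Z.$$
If $b>0$, then $W'$ does not maximize (B.1), so the left side is less than $\theta b$. This gives $b<\kappa\dim Z$, which also holds if $b=0$. By (B.5), the pattern has index less than $\kappa_{n,k}$. This contradiction proves the proposition. ∎

## Appendix C. Proof of Theorem 1

*Step 1. Number of events.* The true signal fits the samples within $\eta$, so by compactness the local fit exists.

Suppose an event occurs at the $r$th sampling instant of agent $l$. Then $|m_l-w|\le2\eta$ at the first $r$ instants. Put $h=\lfloor r/(4n)\rfloor$. If $h\geq1$, Lemma 2 with step $hT_l$ shows that, at the next $h$ instants,
$$|z_l-m_l|\le2(2^{4n}-1)\eta+\eta\le\delta.$$
So the next event has number at least $r+h+1>(1+\frac1{4n})r$. Since $(1+\frac1{4n})^{4n}\ge2$, the logarithmic bound follows.

If $\eta=0$ and $r\ge4n$, Lemma 2 with step $T_l$ gives $m_l=w$ on all of $\Lambda_l$. No further event occurs. This proves part 1.

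*Step 2. Validity of the records.* By (6), the current model of agent $l$ is always within $\delta+\eta$ of $w$ at all past instants of $\Lambda_l$. There is a constant $\tau_D$ such that every record, or a newer one from the same source, reaches all descendants within time $\tau_D$. So, for $t\ge\tau_D$, follower $i$ holds from each informed ancestor a model with
$$|m_l-w|\le\delta+\eta\quad\text{on }\Lambda_l\cap[0,t-\tau_D].$$

*Step 3. Accuracy.* Let $w\in\mathcal M(\Omega)$ and
$$\tau_q\ge t':=\max\{2\tau_D,\ (\ln\Omega)^2,\ 2t_*(\Omega)\}.$$
Then $w$ is a candidate in (7). Hence $w_q\in\mathcal M(\Omega)$, and $|w_q-w|\le2(\delta+\eta)$ on $\Lambda\cap[0,\tau_q/2]$.

Apply Proposition 1 to each scalar projection of $w_q-w$. This gives $|w_q-w|\le C\eta$ on $[0,\tau_q/2]$. Lemma 2 extends a bound on $[0,t]$ to $[0,(1+\frac1{4n})t]$, at the cost of a factor $2^{4n}$. After $16n$ applications, we have $|w_q-w|\le C\eta$ on $[0,8\tau_q]$, with $C=C(n,k)$.

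For $t\ge t_0(\Omega):=\max\{8t',4T_i\}$, the estimate (8) is a convex combination of such models. Parts 2 and 3 follow. ∎

## Appendix D. Proof of Theorem 2

*Step 1. The feedforward signals.* Since $PR=I$, between the instants $\tau_q$ we have
$$\dot x_r=Ax_r+Bu_r+E\hat w,\qquad0=Cx_r+Du_r+F\hat w.$$
At $\tau_q$, the signal $x_r$ jumps by $\xi_q(\tau_q)$. The function $\chi_qw_q$ vanishes before $2\tau_q$ and is bounded by $e^{\sqrt{\tau_q}}$. So only the convolution part of $R$ contributes to this jump, and
$$|\xi_q(\tau_q)|\le Ce^{\sqrt{\tau_q}-\lambda_0\tau_q}\le Ce^{-\lambda_0\tau_q/2}$$
for some $\lambda_0>0$.

For a fixed leader, all $w_q$ lie in one set $\mathcal M(\Omega')$, by Step 3 of Appendix C. The derivatives of $\chi_qw_q$ of each order are then bounded uniformly in $q$. Each $t$ lies in at most three supports, so $x_r$ and $u_r$ are bounded.

*Step 2. The error system.* Put $\tilde w=\hat w-w$, $\tilde x=\hat x-x$ and $\bar x=x-x_r$. Between sampling instants,
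$$\dot{\tilde x}=A\tilde x+E\tilde w,\qquad\dot{\bar x}=(A+BK)\bar x+BK\tilde x-E\tilde w,$$
and
$$e=(C+DK)\bar x+DK\tilde x-F\tilde w.$$
At a sampling instant, whether or not $\psi$ is sent,
$$\tilde x^+=(I-LC_m)\tilde x-LF_m\tilde w+Ld,\qquad|d|\le2\eta+e^{-t}.$$
The state $\bar x$ jumps by $-\xi_q(\tau_q)$ at $\tau_q$.

By the choice of $K$ and $L$, this is an exponentially stable cascade. Hence, for some $\lambda_1>0$,
$$|\tilde x(t)|+|\bar x(t)|+|e(t)|\le C\Big[(1+|x(0)|)e^{-\lambda_1t}+\eta+\sup_{s\le t}e^{-\lambda_1(t-s)}|\tilde w(s)|\Big].$$
We have $|\tilde w|\le2e^{\sqrt{t_0}}$ on $[0,t_0]$ and $|\tilde w|\le C\eta$ afterwards. For $t\ge2t_0$,
$$e^{\sqrt{t_0}-\lambda_1(t-t_0)}\le Ce^{-\lambda_1t/4}.$$
This proves (12) and boundedness. ∎

## Appendix E. Proofs of Theorems 3 and 4

Both proofs use one observation. Let $f$ be a scalar sum of at most $2n$ sinusoids, and let $d$ be a unit vector with $|F_id|=\|F_i\|$. Dividing the sinusoids into two groups gives leaders $w',w''$ with $w'-w''=fd$.

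Suppose that $|f|\le\eta$ at all sampling instants of the informed ancestors of $i$ up to time $t$. Then admissible noise makes these samples identical for the two leaders. In the tracking case, the ancestors receive no other information about $w$. From zero initial states, they therefore have the same states and inputs under both leaders up to time $t$. Thus
$$|e_i'(s)-e_i''(s)|=\|F_i\|\,|f(s)|\qquad\text{for }s\le t.\tag{E.1}$$

**Proof of Theorem 3.** Take $f(t)=\prod_{l=1}^k\sin(\pi t/T_l)$, or $f=1$ if $k=0$. It has at most $2n$ sinusoids and vanishes at all the sampling instants in question. It is nonzero and almost periodic, so $\limsup|f|>0$. Since $f$ may be multiplied by any constant, (E.1) rules out every leader-independent bound on $\limsup|e_i|$. This proves part 1.

The inequality $2^k>4n$ is equivalent to $k\ge\lfloor\log_2n\rfloor+3$. Part 2 now follows from part 1 and Theorem 2. ∎

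**Proof of Theorem 4.**

*Step 1. An optimal pattern.* Take a pattern of index $\kappa=\kappa_{n,k}$. We may assume that $V=\mathbb Q^r$, that the support $X$ lies in $\mathbb Z^r$, and that $\sum_p|c(p)|=1$. Let the columns of $M_l$ be a basis of the lattice $Z_l\cap\mathbb Z^r$. Put
$$H=\frac1{2\pi}\,\mathrm{col}(T_1M_1^{\mathrm T},\dots,T_kM_k^{\mathrm T}),$$
and let $d'$ be its number of rows.

For subspaces $Z_l'\subseteq Z_l$ with sum $Z$, we have $\sum_l\dim Z_l'\le\sum_l\dim(Z\cap Z_l)\le\kappa\dim Z$. So Lemma 3 applies with $\lambda=\kappa$. For almost all periods and every $\beta>\kappa-1$,
$$|H^{\mathrm T}y|\ge c_\beta|y|^{-\beta}\qquad\text{for }0\ne y\in\mathbb Z^{d'}.$$

*Step 2. Realizing the pattern.* Fix $\beta'>\beta$. For small $\sigma>0$, put $\ell=\sigma^{-\beta'}$. We claim that every ball of radius $\ell$ in $\mathbb R^r$ contains a point $x$ with $\operatorname{dist}(Hx,\mathbb Z^{d'})\le\sigma$. This is a quantitative form of Kronecker's theorem.

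Rescale fixed smooth bump functions to obtain two probability densities. The first, $\phi$, is on $\mathbb R^{d'}/\mathbb Z^{d'}$ and is supported within $\sigma$ of $0$. The second, $\varphi$, is supported in the given ball. Expanding $\phi$ in a Fourier series gives, for every $A>0$,
$$\Big|\int\phi(Hx)\varphi(x)\,dx-1\Big|\le C_A\sum_{y\ne0}(\sigma|y|)^{-\beta A-d'-1}\big(\ell|y|^{-\beta}\big)^{-A}\le C_A'\,\sigma^{(\beta'-\beta)A-d'-1}.$$
For large $A$, the right side tends to zero with $\sigma$. The integral is then positive, which proves the claim.

Choose $x_0$ such that $\langle x_0,p-p'\rangle\ne0$ for all distinct $p,p'\in X$. Center the ball at a large fixed multiple of $\ell x_0$. Then $|x|=O(\ell)$, and the numbers $\langle x,p\rangle$, $p\in X$, differ pairwise by at least $\ell$. Put
$$f(s)=\sum_{p\in X}c(p)e^{\mathrm i\langle x,p\rangle s},$$
divided by $\mathrm i$ if $c$ is odd. This is a real sum of at most $2n$ sinusoids, with total amplitude one and frequencies $O(\ell)$.

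*Step 3. The lower bound.* If $p,p'\in X$ and $p-p'\in Z_l$, then $T_l\langle x,p-p'\rangle\in2\pi\mathbb Z+O(\sigma)$. Since $c$ sums to zero on the cosets of $Z_l$, we get $|f|\le C\sigma t$ on $\Lambda\cap[0,t+1]$ for $t\ge1$. Choose $\sigma=\eta/(Ct)$.

On the other hand,
$$\int_t^{t+1}|f|^2=\sum_pc(p)^2+O(1/\ell)\ge\frac1{4n}-o(1).$$
So, for large $t$, $|f|>1/(3\sqrt n)$ somewhere in $[t,t+1]$. By (E.1), one of two leaders in $\mathcal M(Ct^{\beta'})$ has $|e_i|>\varepsilon$ there. Hence $\Theta_i(Ct^{\beta'})\ge t$ for all large $t$. Letting $\beta'\downarrow\kappa-1$ proves part 1.

Almost all rates are rationally independent. By (12) and part 3 of Theorem 1, the proposed law has $\Theta_i(\Omega)=O(\Omega^\alpha)$ for every $\alpha>\alpha_{n,k}$. Together with part 1, this proves part 2.

*Step 4. Arbitrary periods.* Put $g=\lceil k/J\rceil\ge2$. Divide the clocks into $J$ nonempty groups of size at most $g$, and fix a clock $l_h$ in group $h$.

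By Dirichlet's theorem, for each integer $Q\ge1$ there is an integer $1\le q_h\le Q^{g-1}$ with $\operatorname{dist}(q_hT_l/T_{l_h},\mathbb Z)\le1/Q$ for all $l$ in that group. Put
$$f(s)=\prod_{h=1}^J\sin(\pi q_hs/T_{l_h}).$$
It has at most $2^{J-1}\le2n$ sinusoids, total amplitude at most one, and frequencies $O(Q^{g-1})$. With $Q=\lceil Ct/\eta\rceil$ and $t$ large, we have $|f|\le\eta$ on $\Lambda\cap[0,t+\bar T]$.

The interval $[t,t+\bar T]$ contains a half-period of each factor. Each factor therefore has modulus below $1/(3J)$ on at most a fraction $2/(3J)$ of it. Hence $|f|\ge(3J)^{-J}$ somewhere in this interval. By (E.1), $\Theta_i(Ct^{g-1})\ge t$ for large $t$. ∎
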